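# Contextual Bandits under Gaussian Feature Noise: When Is the Least-Squares Hypothesis Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits with linear payoffs whose $K$ feature vectors are i.i.d. in $\mathbb R^d$, $d\ge2$, have finite nonsingular covariance, and are observed through independent nondegenerate Gaussian noise. For Gaussian features, Yun et al. (2017) proved that the least-squares coefficient $\bar\theta$ is the best linear hypothesis. We determine how far this theorem extends. At any single noise covariance, $\bar\theta$ is optimal for all $K$ and all reward vectors if and only if the features are Gaussian or become spherically symmetric when the noise is whitened. For every other distribution and each reward vector in a nonempty open set, their greedy algorithm has $\Omega(T)$ regret against the best linear hypothesis, for all $K$ outside a set of density zero. Exceptional values of $K$ do occur: for any covariances and any $K_0$, we construct non-Gaussian features for which $\bar\theta$ is exactly optimal for all reward vectors and all $K\le K_0$. Finally, for a fixed $K$, non-Gaussian features make $\bar\theta$ suboptimal for some noise covariance and reward vector, provided that $K\le3$, or the features are bounded, or they have finite fourth moments and a nonzero third or fourth cumulant.

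## 1 Introduction

In a linear contextual bandit, the expected reward of an arm with feature vector $z$ is $z^\top\theta^\star$. Features are often estimates, so the learner sees only $x=z+\varepsilon$. Yun et al. (2017) studied this problem with *linear hypotheses*, which play the arm maximizing $x^\top w$ for a fixed $w$. When features and noise are Gaussian with covariances $\Sigma_{\rm f}$ and $\Sigma_{\rm n}$, they showed that the best hypothesis is

$$\bar\theta=(\Sigma_{\rm f}+\Sigma_{\rm n})^{-1}\Sigma_{\rm f}\,\theta^\star. \tag{1}$$

This is the coefficient in the regression of rewards on noisy features. A greedy least-squares algorithm therefore learns it, with $O(T^{2/3})$ relative regret.

Yun et al. asked whether (1) stays optimal for other feature distributions. With five arms and one noise covariance, they found a nonzero gradient at $\bar\theta$ for six non-Gaussian examples, and suggested that Gaussianity might be needed. Two obstacles stand between this evidence and a theorem.

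$\mathcal O1$. The hypothesis $\bar\theta$ competes only with other linear hypotheses. It can win even when $\mathbb E[z\mid x]$ is nonlinear, so the classical characterizations of linear Bayes estimators do not apply.

$\mathcal O2$. The optimality condition is nonlinear in the feature distribution. At a fixed noise covariance there is no small parameter in which to expand it.

**Contribution.** We first prove a converse that needs only one noise covariance and finite second moments (Theorem 1). If (1) is optimal for all $K$ and $\theta^\star$, then the features are Gaussian, or they are spherical relative to the noise. In the second case $\bar\theta$ is just a multiple of $\theta^\star$. Thus, whenever the correction in (1) changes some direction, its optimality for all $K$ and $\theta^\star$ characterizes the Gaussian law. A linear regret lower bound for the greedy algorithm follows (Corollary 2).

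We then show that no finite set of values of $K$ suffices for this converse (Theorem 3). In particular, it fails at the dimension, number of arms and noise covariance of the experiment of Yun et al. At the other extreme, $\bar\theta$ can be almost the worst of all policies while another linear hypothesis is almost perfect (Proposition 4). Lastly, we give converses for a single $K$ when the noise covariance varies (Theorem 5).

**Related works.** Later regret analyses with noisy contexts, including Park & Faradonbeh (2022), Kim et al. (2023) and Jose & Moothedath (2024), work with Gaussian context models. Formula (1) is also the selection index of Smith (1936) and Hazel (1943), whose optimality under normality is classical (Cochran, 1951). We know of no earlier converse in either literature.

The closest characterizations ask when an unrestricted optimal estimator is linear. See Kagan et al. (1973) and Akyol et al. (2012) for squared error, and Barnes et al. (2024) for absolute error. Our assumption is optimality within the linear class only.

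Several of our tools are known. The quantile derivatives in Appendix A are of the kind used by Gouriéroux et al. (2000). Müntz's theorem is standard in moment problems for order statistics (Huang, 1989). The last step of the proof of Theorem 1 repeats characterizations due to Eaton (1986) and Kelker (1970). The new ingredient is a monotonicity formula, Lemma 7, which reduces our problem to those characterizations.

## 2 Preliminaries

We use the model of Section 4.2 of Yun et al. (2017), with $d\ge2$ and $K\ge2$. The true features $z_i(t)$ are i.i.d. from a distribution $\mathcal D$ with mean zero and covariance $\Sigma_{\rm f}\succ0$. The noise vectors $\varepsilon_i(t)$ are i.i.d. $\mathcal N(0,\Sigma_{\rm n})$ with $\Sigma_{\rm n}\succ0$, independent of the features. The learner sees $x_i(t)=z_i(t)+\varepsilon_i(t)$ for $1\le i\le K$ and selects an arm $a(t)$. It receives $z_{a(t)}(t)^\top\theta^\star$ plus conditionally centered noise of bounded variance, where $\theta^\star\neq0$.

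A hypothesis $w\ne0$ plays $a_w=\arg\max_i x_i^\top w$. Its value, and the gap of the closed form, are

$$V_K(w)=\mathbb E[z_{a_w}^\top\theta^\star],\qquad \Delta_K(\theta^\star)=\max_{w\neq0}V_K(w)-V_K(\bar\theta).$$

The function $V_K$ depends only on the direction of $w$, and it is continuously differentiable by Lemma 6. The relative regret of an algorithm is

$$\overline R(T)=T\max_{w\ne0}V_K(w)-\mathbb E\sum_{t=1}^T z_{a(t)}(t)^\top\theta^\star .$$

A law is *spherical* if it is invariant under all orthogonal maps. We call $\mathcal D$ *noise-spherical* if $\Sigma_{\rm n}^{-1/2}z$ is spherical. This forces $\Sigma_{\rm f}$ to be a multiple of $\Sigma_{\rm n}$.

Applying an invertible matrix $L$ to features and noise, and $L^{-\top}$ to coefficient vectors, preserves all these notions and formula (1). We may therefore choose coordinates freely.

**Notation.** The standard normal density and distribution function are $\phi$ and $\Phi$. The Euclidean norm is $|\cdot|$, and $e_1,e_2,\dots$ are the coordinate vectors. Symbols $z,\varepsilon,x$ without indices refer to a single arm.

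## 3 Fixed Feature Uncertainty

Throughout this section the noise covariance is fixed.

### 3.1 Where the Closed Form Is Optimal

**Theorem 1** *Fix $\mathcal D$ and $\Sigma_{\rm n}$ as in Section 2.*

*(i) If $\mathcal D$ is Gaussian or noise-spherical, then $\Delta_K(\theta^\star)=0$ for all $K$ and $\theta^\star$.*

*(ii) Otherwise, there is a nonempty open cone $\mathcal U\subset\mathbb R^d\setminus\{0\}$ such that, for every $\theta^\star\in\mathcal U$,*

$$\sum_{K\ge2:\ \nabla V_K(\bar\theta)=0}\frac1K<\infty .$$

*In particular, $\Delta_K(\theta^\star)>0$ for all $K$ outside a set of density zero, which may depend on $\theta^\star$. If $\mathbb Ee^{c|z|^2}<\infty$ for some $c>0$, then $\mathcal U$ can be taken to have full Lebesgue measure.*

Appendix B contains the proof. The Gaussian case of (i) is Theorem 2 of Yun et al.

For Gaussian features the optimal direction is unique, by (5) below. Hence any formula in $K,\Sigma_{\rm f},\Sigma_{\rm n},\theta^\star$ that is optimal for Gaussian features returns the direction of $\bar\theta$. Theorem 1 therefore applies to every such formula.

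The simple greedy algorithm of Yun et al. plays uniformly at random for $n=\lfloor T^{2/3}\rfloor$ rounds and then commits to the least-squares estimate $\widehat\theta$.

**Corollary 2** *For every fixed instance, the simple greedy algorithm has $\overline R(T)=(\Delta_K(\theta^\star)+o(1))T$. In case (ii) of Theorem 1, its relative regret is $\Omega(T)$ for each $\theta^\star\in\mathcal U$ and all $K$ outside a set of density zero.*

*Proof.* By the law of large numbers, $\widehat\theta\to\bar\theta$ in probability. The expected total reward is $(T-n)\,\mathbb EV_K(\widehat\theta)$, and $V_K$ is bounded and continuous at $\bar\theta$. ∎

**Proof strategy for Theorem 1.** Up to scalar factors, the gradients $\nabla V_K(w)$ are the moments of one function on $(0,1)$. If enough of them vanish, then $x$ and $z^\top\theta^\star$ are uncorrelated given the score $w^\top x$.

To use this condition, we whiten $x$ and measure the nonlinearity of its regression on the score by

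$$m(w)=\mathbb E\,\big|\mathbb E[x\mid w^\top x]-(w^\top x)w\big|^2,\qquad |w|=1. \tag{2}$$

The condition forces $m=0$ at the eigenvectors of the noise-to-signal matrix $B$. It also makes $m(w)/(w^\top Bw)$ nonincreasing along the gradient ascent flow of $w^\top Bw$ on the sphere. Every trajectory tends to an eigenvector in backward time, so $m$ vanishes everywhere.

### 3.2 Two Extreme Examples

The exceptional set in Theorem 1 can contain any prescribed finite set.

**Theorem 3** *For all $\Sigma_{\rm f},\Sigma_{\rm n}\succ0$ and $K_0\ge2$, there is a non-Gaussian $\mathcal D$ with mean zero and covariance $\Sigma_{\rm f}$ such that*

$$\Delta_K(\theta^\star)=0\quad\text{for all }\theta^\star\ne0\text{ and all }2\le K\le K_0 .$$

*Its density is smooth and lies between one half and twice that of $\mathcal N(0,\Sigma_{\rm f})$.*

The construction, in Appendix C, perturbs the Gaussian by a signed combination of narrower Gaussians. It keeps the whitened observation spherical, which reduces global optimality to one scalar equation for each $K$. If $\Sigma_{\rm f}$ is not a multiple of $\Sigma_{\rm n}$, the resulting distribution falls under case (ii) of Theorem 1.

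The gap can also be nearly as large as possible. Put $V^\star=\mathbb E\max_i z_i^\top\theta^\star$. For symmetric features, every policy has expected reward in $[-V^\star,V^\star]$.

**Proposition 4** *Let $d=2$, $\Sigma_{\rm n}=I$ and $\theta^\star=e_1$. For every $K\ge2$ and $\eta>0$, there is a symmetric distribution on four points for which*

$$V_K(e_2)\ge(1-\eta)V^\star\qquad\text{and}\qquad V_K(\bar\theta)\le-(1-\eta)V^\star .$$

Appendix D gives the example.

## 4 Varying Feature Uncertainty

The distribution in Theorem 3 is tuned to one noise covariance. We now fix $K$ and let the noise covariance vary.

**Theorem 5** *Fix $K\ge2$ and a non-Gaussian $\mathcal D$ as in Section 2. Assume one of the following:*

*(a) $K\in\{2,3\}$;*

*(b) $\mathcal D$ has bounded support;*

*(c) $\mathcal D$ has finite fourth moments, and some projection $u^\top z$ has a nonzero third or fourth cumulant.*

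*Then $\nabla V_K(\bar\theta)\ne0$, and hence $\Delta_K(\theta^\star)>0$, on a nonempty open set of pairs $(\Sigma_{\rm n},\theta^\star)$. Under (b) this set has full Lebesgue measure.*

The proof is in Appendix E. After centering, every non-Gaussian distribution in Table 1 of Yun et al. satisfies (c).

**Proof strategy for Theorem 5.** Let $F(w)=\mathbb E\max_i(w^\top z_i+g_i)$, where the $g_i$ are independent standard normals, and whiten the features. Stationarity for every noise covariance and reward vector makes the Hessian of $F$ proportional to that of $\sqrt{1+|w|^2}$. As in the classical proof that a totally umbilical surface lies in a sphere or a plane, the proportionality factor is constant. Each of (a), (b) and (c) contradicts the resulting form of $F$.

## 5 Conclusion

Under Gaussian feature noise, the least-squares hypothesis is optimal for all numbers of arms and all reward vectors exactly for Gaussian and noise-spherical features. At a fixed noise covariance, no finite set of arm counts gives this characterization. Our regret lower bound concerns the greedy least-squares algorithm and is not a minimax bound.

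Two questions remain open. We do not know which infinite sets of arm counts with $\sum1/K<\infty$ can be exceptional in Theorem 1. We also do not know whether Theorem 5 holds for all non-Gaussian distributions when $K\ge4$.

## A Conditional Moments along a Score

For $w\ne0$, let $p$, $G$ and $Q$ be the density, distribution function and quantile function of $w^\top x$, and put $\sigma=(w^\top\Sigma_{\rm n}w)^{1/2}$. We write $\mathbb E[\cdot\mid s]$ for conditioning on $w^\top x=s$, and set $\xi(s)=\mathbb E[x\mid s]$. A prime on a function of $s$ denotes its derivative in $s$. When the variable is a quantile level $v\in(0,1)$, functions of $s$ are evaluated at $s=Q(v)$. Thus $\int_0^1\cdot\,dv$ is expectation over the score.

Let $f$ be a polynomial of degree at most two in $(z,\varepsilon)$. We use the version of the conditional expectation given by

$$p(s)\,\mathbb E[f\mid s]=\sigma^{-1}\mathbb E\big[\tilde f(z,r)\phi(r)\big],\qquad r=(s-w^\top z)/\sigma . \tag{3}$$

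Here $\tilde f(z,r)=\mathbb E[f\mid z,\ w^\top\varepsilon=\sigma r]$ is a polynomial of degree at most two in $(z,r)$, with coefficients analytic in $w$.

The integrand and each of its $s$-derivatives are bounded by $C(1+|z|^2)$, uniformly in $s$ and locally uniformly in $w$. Hence (3) is bounded in the same sense, and it is smooth in $s$ with all $s$-derivatives jointly continuous in $(w,s)$. Also $p>0$ everywhere.

**Lemma 6** *For $w\ne0$ the following hold.*

*(a) For affine $f(z,\varepsilon)$, the function $Z_f(w,v)=\mathbb E[f\,\mathbf 1\{w^\top x\le Q(v)\}]$ satisfies*

$$\partial_vZ_f=\mathbb E[f\mid s],\qquad \nabla_wZ_f=-p\operatorname{Cov}(x,f\mid s).$$

*(b) The function $V_K$ is continuously differentiable, and*

$$\nabla V_K(w)=K(K-1)\int_0^1v^{K-2}\,p\operatorname{Cov}(x,z^\top\theta^\star\mid s)\,dv, \tag{4}$$

*where the factor multiplying $v^{K-2}$ is bounded in $v$.*

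*(c) For every $\theta\in\mathbb R^d$,*

$$\mathbb E[\theta^\top\varepsilon\mid s]=-(\theta^\top\Sigma_{\rm n}w)\frac{p'}p,\qquad \operatorname{Cov}(x,\theta^\top\varepsilon\mid s)=\Sigma_{\rm n}\theta-(\theta^\top\Sigma_{\rm n}w)\,\xi' .$$

*(d) $p(Q(v))\le\phi(\Phi^{-1}(v))/\sigma$.*

*Proof.* (a) Let $J_f(w,s)=\mathbb E[f\,\mathbf 1\{w^\top x\le s\}]$. Given $z$, this is a Gaussian integral over a halfspace. Differentiate it and then average over $z$, using the domination above. This gives

$$\partial_sJ_f=p\,\mathbb E[f\mid s],\qquad\nabla_wJ_f=-p\,\mathbb E[fx\mid s].$$

Differentiating $J_1(w,Q)=v$ gives $\partial_vQ=1/p$ and $\nabla_wQ=\xi$. The chain rule now proves (a).

(b) Take $f=z^\top\theta^\star$. An arm whose score has quantile level $v$ is selected with probability $v^{K-1}$. Since $Z_f$ vanishes at $v=0$ and $v=1$,

$$V_K(w)=K\int_0^1v^{K-1}\partial_vZ_f\,dv=-K(K-1)\int_0^1v^{K-2}Z_f\,dv .$$

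We have $|\nabla_wZ_f|\le p\,\mathbb E[|x|^2+f^2\mid s]$, which is bounded by (3). So we may differentiate under the integral.

(c) Let $\psi$ be smooth with compact support, evaluated at $w^\top x$. Gaussian integration by parts in $\varepsilon$ gives

$$\mathbb E[\theta^\top\varepsilon\,\psi]=(\theta^\top\Sigma_{\rm n}w)\mathbb E\psi',\qquad \mathbb E[\theta^\top\varepsilon\,x\psi]=\Sigma_{\rm n}\theta\,\mathbb E\psi+(\theta^\top\Sigma_{\rm n}w)\mathbb E[x\psi'].$$

Integrating by parts in $s$ yields the first identity, and also

$$\mathbb E[x\,\theta^\top\varepsilon\mid s]=\Sigma_{\rm n}\theta-(\theta^\top\Sigma_{\rm n}w)(p\xi)'/p .$$

Subtracting $\xi\,\mathbb E[\theta^\top\varepsilon\mid s]$ gives the second.

(d) We have $\sigma p(s)=\mathbb E\phi(r)$ and $G(s)=\mathbb E\Phi(r)$. Apply Jensen's inequality to the concave function $\phi\circ\Phi^{-1}$. ∎

## B Proof of Theorem 1

Choose coordinates with $\Sigma_{\rm f}+\Sigma_{\rm n}=I$, and put

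$$N=\Sigma_{\rm n},\qquad B=N(I-N)^{-1}\succ0,\qquad\theta(w)=(I-N)^{-1}w=w+Bw .$$

Then $\bar\theta=(I-N)\theta^\star$. Thus $\theta(w)$ is the reward vector whose closed form is $w$.

**Spherical observations.** Suppose that $x$ is spherical. For unit $w$, the score distribution does not depend on $w$, and $\xi(s)=sw$. Lemma 6(c) gives

$$V_K(w)=\theta^{\star\top}(h_KI-c_KN)\,w, \tag{5}$$

where

$$h_K=K\!\int sG^{K-1}p\,ds>0,\qquad c_K=-K\!\int G^{K-1}p'\,ds=K(K-1)\!\int G^{K-2}p^2\,ds .$$

For Gaussian features, $p'=-sp$. Then $h_K=c_K$ and $V_K(w)=h_K\bar\theta^\top w$.

For noise-spherical features, $N$ is scalar, so $V_K(w)=\kappa\,\theta^{\star\top}w$ with

$$\kappa=\mathbb E[w^\top z_{a_w}]\ge\mathbb E\max_iw^\top x_i-\mathbb E\max_iw^\top\varepsilon_i\ge0 .$$

The last step is Jensen's inequality. In both cases $\bar\theta$ is optimal, which proves (i).

**From many arm counts to one identity.** Define

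$$D(w,s)=\operatorname{Cov}(x,\theta(w)^\top z\mid s),\qquad\mathcal U=\{\theta(w):w\neq0,\ D(w,\cdot)\not\equiv0\}.$$

By continuity and scaling, $\mathcal U$ is an open cone.

We use Müntz's theorem (Borwein & Erdélyi, 1995, Chapter 4): if a set of positive integers $k$ has $\sum1/k=\infty$, then the corresponding powers $v^k$ span a dense subspace of $L^2(0,1)$. Together with (4), this gives the summability claim for every $\theta^\star\in\mathcal U$.

Suppose that $\mathbb Ee^{c|z|^2}<\infty$, and fix $s$. For any $\delta>0$, on a small enough complex neighborhood of a real $w\ne0$ we have

$$|\phi(r)|\le e^{(\operatorname{Im}r)^2/2}\le e^{\delta(1+|z|^2)} .$$

By (3), $D(\cdot,s)$ is then real analytic on the connected set $\mathbb R^d\setminus\{0\}$. So $\mathcal U$ is either empty or of full measure.

It remains to show that $\mathcal U=\emptyset$ forces $\mathcal D$ to be Gaussian or noise-spherical. From now on we assume $D\equiv0$, and only finite second moments.

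**Consequences of the identity.** For unit $w$, set

$$\beta=w^\top Bw,\qquad b=Bw-\beta w,\qquad\mu(s)=\xi(s)-sw .$$

Both $b$ and $\mu(s)$ are orthogonal to $w$. Also $\mathbb E\mu=0$, and the quantity in (2) is $m(w)=\mathbb E|\mu|^2\le d$.

We have $\theta(w)=(1+\beta)w+b$ and $N\theta(w)=Bw$. Substituting $z=x-\varepsilon$ in $D=0$ and using Lemma 6(c), we obtain

$$\operatorname{Cov}(x,b^\top x\mid s)=b-\beta\mu'(s). \tag{6}$$

If $w$ is an eigenvector of $B$, then $b=0$. Hence $\mu$ is constant, and $m(w)=0$.

For general $w$, equation (6) gives $\beta\,b^\top\mu'=|b|^2-\operatorname{Var}(b^\top x\mid s)$. Since $\operatorname{Cov}(x)=I$, the law of total variance yields

$$\beta\,\mathbb E[b^\top\mu']=\mathbb E(b^\top\mu)^2\le|b|^2m(w),\qquad\beta\,\mathbb E|b^\top\mu'|\le2|b|^2. \tag{7}$$

**Lemma 7** *The function $m$ is continuous on the unit sphere. If (6) holds for all unit $w$ and all $s$, then $m/\beta$ is nonincreasing along each curve*

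$$w(\tau)=e^{\tau B}w_0/|e^{\tau B}w_0|,\qquad\tau\in\mathbb R .$$

As $\tau\to-\infty$, the curve converges to an eigenvector of $B$, where $m/\beta=0$. Lemma 7 therefore gives $m(w_0)=0$ for every unit $w_0$. By continuity in $s$, we have $\mu\equiv0$ in every direction.

**Identifying the distribution.** Let $\varphi$ be the characteristic function of $x$, which is twice continuously differentiable. Since $\mathbb E[x\mid s]=sw$, the gradient $\nabla\varphi(rw)$ is parallel to $w$. So $\varphi$ is constant on spheres, and we write $\varphi(\zeta)=f(|\zeta|)$.

If $B$ is scalar, so is $N$. The characteristic function $\varphi(\zeta)e^{\zeta^\top N\zeta/2}$ of $z$ is then radial, and $\mathcal D$ is noise-spherical.

Otherwise, choose $w$ with $b\ne0$ and put $u=b/|b|$. Equation (6) gives $\mathbb E[(u^\top x)^2\mid s]=1$. Hence, for $r>0$,

$$\frac{f'(r)}r=\partial_u^2\varphi(rw)=-\mathbb E\big[(u^\top x)^2e^{irw^\top x}\big]=-f(r).$$

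Thus $f(r)=e^{-r^2/2}$. Dividing by the characteristic function of $\varepsilon$ shows that $z$ is Gaussian. ∎

### B.1 Proof of Lemma 7

We have $1+m(w)=\int_0^1|\xi|^2dv$, and the integrand is continuous in $w$ for each $v$. It is bounded by $\mathbb E[|x|^2\mid s]$. Conditional expectations of one integrable variable are uniformly integrable, so $m$ is continuous.

Along the curve, $\dot w=b$ and $\dot\beta=2|b|^2$. Regard $Z=\mathbb E[x\,\mathbf 1\{w^\top x\le Q(v)\}]$ and $\xi$ as functions of $(\tau,v)$. Lemma 6(a) and (6) give

$$\partial_vZ=\xi,\qquad\partial_\tau Z=-p\,(b-\beta\mu').$$

The last expression has a jointly continuous $v$-derivative, so the mixed derivatives agree. Using also $\partial_vQ=1/p$, we get

$$\partial_\tau\xi=-\partial_v\big[p\,(b-\beta\mu')\big],\qquad p\,\partial_v\xi=w+\mu'. \tag{8}$$

We use a cutoff to integrate by parts. Take a smooth, compactly supported $\chi_0:\mathbb R\to[0,1]$ with $\chi_0(0)=1$ and $|\chi_0'|\le1$. For $R\ge1$, put

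$$\chi(v)=\chi_0(\Phi^{-1}(v)/R),\qquad\gamma=p\,\partial_v\chi,\qquad M_R(\tau)=\int_0^1\chi^2|\xi|^2\,dv .$$

Lemma 6(d) gives $|\gamma|\le1/(R\sqrt{\lambda_{\min}(N)})$. Since $b-\beta\mu'$ is orthogonal to $w$, (8) yields

$$\begin{aligned}
\tfrac12\dot M_R&=\int_0^1(\chi^2\mu'+2\chi\gamma\mu)^\top(b-\beta\mu')\,dv\\
&=\int_0^1\Big(\chi^2b^\top\mu'-\beta|\chi\mu'+\gamma\mu|^2+2\chi\gamma\,b^\top\mu+\beta\gamma^2|\mu|^2\Big)dv\\
&\le\int_0^1\chi^2\,b^\top\mu'\,dv+O(1/R).
\end{aligned}$$

The error is uniform in $\tau$, because $m\le d$ and $b,\beta$ are bounded.

Integrate over $[\tau_1,\tau_2]$ and let $R\to\infty$. Then $M_R\to1+m$, and the second bound in (7) justifies dominated convergence on the right. The first bound in (7) gives

$$m(w(\tau_2))-m(w(\tau_1))\le\int_{\tau_1}^{\tau_2}\frac{2|b|^2}\beta\,m\,d\tau=\int_{\tau_1}^{\tau_2}\frac{\dot\beta}\beta\,m\,d\tau .$$

By Grönwall's inequality, $m(w(\tau_2))\le m(w(\tau_1))\,\beta(\tau_2)/\beta(\tau_1)$. ∎

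## C Proof of Theorem 3

**The family.** Use the coordinates of Appendix B. Choose distinct $a_1,\dots,a_n\in(\lambda_{\max}(N),1)$. For $t\in\mathbb R^n$, define the signed combination of measures

$$\mathcal D_t=\mathcal N(0,I-N)+\sum_jt_j\big(\mathcal N(0,a_jI-N)-\mathcal N(0,I-N)\big).$$

Each $\mathcal N(0,a_jI-N)$ has bounded density relative to $\mathcal N(0,I-N)$. For small $t$, therefore, $\mathcal D_t$ is a centered probability law with the stated density bounds. Its covariance is $I-N$ exactly when

$$\sum_jt_j(a_j-1)=0. \tag{9}$$

The observation $x$ is spherical, and the score of a unit vector has distribution function

$$G_t=\Phi+\sum_jt_j\eta_{a_j},\qquad\eta_a(s)=\Phi(s/\sqrt a)-\Phi(s).$$

By (5), it suffices to find a small $t\ne0$ satisfying (9) and $h_K=c_K$ for all $K\le K_0$. Such a $\mathcal D_t$ is not Gaussian: by (9) it could only equal $\mathcal D_0$, and the $\eta_{a_j}$ are linearly independent.

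**The equations.** Let $S(v)=\int_v^1Q$. For a polynomial $q$, put

$$\Psi_q(t)=\int_0^1q(v)\big(S(v)-p(Q(v))\big)\,dv .$$

For $q(v)=v^{K-2}$ we have $h_K-c_K=K(K-1)\Psi_q(t)$. Both $S$ and $p\circ Q$ are symmetric about $1/2$. It is therefore enough to have $\Psi_q(t)=0$ for all $q$ in the space $\mathcal P$ of polynomials of degree at most $K_0-2$ with $q(1-v)=q(v)$.

Let $\Gamma$ be the polynomial with $\Gamma''=-q$ and $\Gamma(0)=\Gamma(1)=0$. Integration by parts gives

$$\Psi_q(t)=\int_{\mathbb R}\big(\Gamma(G_t)-q(G_t)(G_t')^2\big)\,ds .$$

This is a polynomial in $t$. It vanishes at $t=0$, where $S=p\circ Q$. Put $A(s)=\Gamma'(\Phi(s))$, so that $A'=-q(\Phi)\phi$. Differentiating in $t_j$ and integrating by parts once more gives

$$\partial_{t_j}\Psi_q(0)=L_q(a_j),\qquad L_q(a)=\int\eta_ak_q\,ds,\qquad k_q=A+sA'-A''=(sA-A')'.$$

For $q\in\mathcal P$, the functions $A$ and $k_q$ are odd and bounded.

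**The linearized equations are independent.** Suppose that $L_q(a)=\lambda(a-1)$ on $(\lambda_{\max}(N),1)$ for some $q\in\mathcal P$ and $\lambda\in\mathbb R$. The derivative

$$L_q'(a)=-\frac1{2a^{3/2}}\int s\,k_q(s)\,\phi(s/\sqrt a)\,ds$$

is analytic on $(0,\infty)$, so it equals $\lambda$ there. It is also $O(a^{-1/2})$, so $\lambda=0$.

Since $sk_q(s)$ is even, uniqueness of the Laplace transform in the variable $s^2$ gives $k_q=0$. Thus $sA-A'$ is a constant $C$. As $s\to\infty$ we have $A'\to0$, so $A\to0$ and $\Gamma'(1)=0$. Then $A=O(1-\Phi)$, which forces $C=0$. Finally, $A'=sA$ and $A(0)=0$ give $A=0$, and hence $q=0$.

Consequently, if $q_1,\dots,q_J$ is a basis of $\mathcal P$, the vectors

$$\big(a-1,\,L_{q_1}(a),\dots,L_{q_J}(a)\big),\qquad a\in(\lambda_{\max}(N),1),$$

span $\mathbb R^{J+1}$. Choose $n=J+2$ distinct values $a_j$ whose vectors span this space. By the implicit function theorem, the $J+1$ equations (9) and $\Psi_{q_i}(t)=0$ have a curve of solutions through the origin. Any sufficiently small nonzero point on this curve gives the required distribution. ∎

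## D Proof of Proposition 4

Let $\varrho$ be a uniform sign. Independently of $\varrho$, set

$$z=\begin{cases}\varrho\,(\delta,\,L)&\text{with probability }1-\alpha,\\ \varrho\,(\delta,\,-2L/\alpha)&\text{with probability }\alpha.\end{cases}$$

Then $V^\star=\delta\,\mathbb E\max_i\varrho_i$ and $V_K(w)=\delta\,\mathbb E\varrho_{a_w}$. The ratio $V_K(e_2)/V^\star$ does not depend on $\delta$, and it tends to one as $\alpha\to0$ and $L\to\infty$. Fix $\alpha$ and $L$ so that it exceeds $1-\eta$. By symmetry, $V_K(-e_2)=-V_K(e_2)$.

The entries of $\Sigma_{\rm f}$ are $\Sigma_{11}=\delta^2$, $\Sigma_{12}=-\delta L(1+\alpha)$, and a value $\Sigma_{22}$ independent of $\delta$. Formula (1) gives

$$\det(I+\Sigma_{\rm f})\,\bar\theta=\big(\delta^2(1+\Sigma_{22})-\Sigma_{12}^2,\ \Sigma_{12}\big).$$

As $\delta\to0$, the direction of $\bar\theta$ tends to $-e_2$. The limiting scores almost surely have no ties, so

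$$V_K(\bar\theta)/V^\star\to-V_K(e_2)/V^\star<-(1-\eta).$$

Any sufficiently small $\delta$ proves the claim. ∎

## E Proof of Theorem 5

Choose coordinates with $\Sigma_{\rm f}=I$. For independent standard normals $g_i$, let

$$\Lambda(a)=\mathbb E\max_i(a_i+g_i),\qquad F(w)=F_K(w)=\mathbb E\,\Lambda(w^\top z_1,\dots,w^\top z_K).$$

All derivatives of $\Lambda$ of positive order are bounded, so $F\in C^2(\mathbb R^d)$. Since $\partial_i\Lambda$ is the probability that arm $i$ wins,

$$V_K(w)=\theta^{\star\top}\nabla F\big(w/\sqrt{w^\top\Sigma_{\rm n}w}\big). \tag{10}$$

Thus $\nabla V_K(\bar\theta)$ is continuous in $(\Sigma_{\rm n},\theta^\star)$. We suppose that it vanishes identically and derive a contradiction.

**The form of $F$.** Fix $w\ne0$ and any $q$ with $w^\top q=1$. Choose

$$\Sigma_{\rm n}=qq^\top+I-ww^\top/|w|^2\succ0,\qquad\theta^\star=w+q=(I+ww^\top)q .$$

Then $\Sigma_{\rm n}w=q$, $w^\top\Sigma_{\rm n}w=1$ and $\bar\theta=w$. Stationarity of (10) says that $\nabla^2F(w)(I+ww^\top)q$ is parallel to $q$. This holds for every such $q$, so the matrix $\nabla^2F(w)(I+ww^\top)$ is scalar.

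Let $\rho(w)=\sqrt{1+|w|^2}$, whose Hessian is $\rho^{-1}(I+ww^\top)^{-1}$. We have shown that $\nabla^2F=\lambda(w)\nabla^2\rho$, and this extends to $w=0$ by continuity.

The map $\nabla\rho$ is a diffeomorphism onto the open unit ball, and $\Xi=\nabla F\circ(\nabla\rho)^{-1}$ has Jacobian $\lambda I$. On a small box, each $\Xi_i$ therefore depends only on the $i$-th coordinate, and $\partial_1\Xi_1=\partial_2\Xi_2=\lambda$. So $\lambda$ is locally constant, hence constant, and

$$F(w)=\lambda\sqrt{1+|w|^2}+\ell^\top w+c. \tag{11}$$

**Case (a).** The function $F_2$ is even. The range of three numbers is half the sum of their pairwise distances, so $F_3(w)+F_3(-w)=3F_2(w)$. For both $K=2$ and $K=3$, it follows that $F_2$ has the form (11) with $\ell=0$.

Fix a unit vector $u$. Put $Y=u^\top(z_1-z_2)/\sqrt2$ and $f(r)=\sqrt2F_2(ru)=\mathbb E|rY+g_1|$. Then

$$f(r)-rf'(r)=\mathbb E[g_1\operatorname{sign}(rY+g_1)]=2\,\mathbb E\phi(rY).$$

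Hence $\mathbb Ee^{-r^2Y^2/2}=\lambda_1(1+r^2)^{-1/2}+c_1$ for some constants $\lambda_1,c_1$. Expanding at $r=0$ and using $\mathbb EY^2=1$ gives $\lambda_1=1$ and $c_1=0$. So $Y^2$ is chi-squared with one degree of freedom. Since $Y$ is symmetric, it is standard normal.

Cramér's theorem (Cramér, 1936) states that independent summands of a normal variable are normal. Thus every $u^\top z$ is normal, a contradiction.

**Case (b).** A Gaussian change of measure gives

$$F(w)=\mathbb E\Big[\max_ig_i\ \exp\sum_i\big(g_i\,w^\top z_i-\tfrac12(w^\top z_i)^2\big)\Big].$$

For bounded features this extends to an entire function of $w$. The function $\sqrt{1+r^2}$ has no entire extension, so $\lambda=0$ in (11) and $F$ is affine. But $F(w)\ge\mathbb E\max_iw^\top z_i$, which tends to infinity along every ray, a contradiction.

Moreover, (10) shows that $\nabla V_K(\bar\theta)$ is real analytic on the connected set of pairs $(\Sigma_{\rm n},\theta^\star)$. Its zero set therefore has measure zero.

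**Case (c).** By (a), we may assume $k=K-2\ge1$. Fix a unit $u$ and put $Y=u^\top z$. For Gaussian features, $F(ru)$ would equal $\Lambda(0)\sqrt{1+r^2}$. The second derivative at $r=0$ depends only on the variance, so $\lambda=\Lambda(0)$ in (11). Comparing third and fourth derivatives with the Gaussian case now gives

$$\partial_1^3\Lambda(0)\,\mathbb EY^3=0,\qquad\partial_1^4\Lambda(0)\,(\mathbb EY^4-3)=0 .$$

It remains to show that both coefficients are nonzero. From $\partial_1\Lambda(a,0,\dots,0)=\int\phi(s-a)\Phi(s)^{K-1}ds$, we get

$$\partial_1^3\Lambda(0)=(K-1)\!\int s\,\phi^2\Phi^k\,ds,\qquad\partial_1^4\Lambda(0)=(K-1)\!\int(s^2-1)\phi^2\Phi^k\,ds .$$

The first is positive because $\Phi^k$ is strictly increasing.

For the second, let $s\sim\mathcal N(0,1/2)$, $H=2\Phi-1$ and $\omega_j=\mathbb E[(s^2-1)H(s)^{2j}]$. Then $\partial_1^4\Lambda(0)$ is a positive multiple of $\sum_j\binom k{2j}\omega_j$, and $\omega_0=-1/2$.

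For $s\sim\mathcal N(0,a)$, the Gaussian sign-correlation formula gives $\mathbb EH(s)^2=\frac2\pi\arcsin\frac a{1+a}$. Also $\mathbb E[(s^2-a)H^2]=2a^2\frac{d}{da}\mathbb EH^2$. At $a=1/2$ these yield

$$\omega_1=\frac1\pi\Big(\frac{\sqrt2}3-\arcsin\frac13\Big)\in(0.0418,\ 0.0419).$$

Since $(s^2-1)(H(s)^2-H(1)^2)\ge0$, we have $\omega_{j+1}\ge H(1)^2\omega_j$, where $H(1)^2>0.466$. In particular, $\omega_j>0$ for all $j\ge1$. Also $\omega_2\le\mathbb E(s^2-1)_+\le\mathbb Es^4/4=3/16$. Therefore

$$\sum_j\binom k{2j}\omega_j\ \begin{cases}\le-\frac12+6(0.0419)+\frac3{16}<0,&k\le4,\\[2pt]\ge-\frac12+(10+5\cdot0.466)(0.0418)>0,&k\ge5 .\end{cases}$$

Both coefficients are nonzero. Hence every projection has zero third and fourth cumulants, contradicting (c). ∎
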